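# THE EVALUATION COMPLEXITY OF DISCRETE MINIMAX: NONLINEAR RESCALING WITH DERIVATIVES OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many evaluations a randomized method needs to minimize, within $\varepsilon$, the maximum of $m$ convex functions with $L$-Lipschitz $p$-th derivatives. An evaluation returns the derivatives of orders $0,\dots,p$ of one function at one point. Other computations are not charged, and the dimension is unrestricted.

Let a solution lie within a known distance $R$, and let $\kappa=LR^{p+1}/\varepsilon$ exceed a constant depending on $p$. Up to factors depending only on $p$, the answer is
$$m\kappa^{2/(3p+3)}+m(\kappa/m)^{2/(3p+1)}.$$
For methods that use Hessians this is $m\kappa^{2/9}+m^{5/7}\kappa^{2/7}$. The bound is attained by a method based on hyperbolic rescaling, in which the Lagrange multipliers guide the choice of the function to evaluate.

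For gradient evaluations of strongly convex functions with condition number about $Q$, the cost of $N$ digits is of order $mQ^{1/3}N^{2/3}+\sqrt{mQ}\,N$, provided that $N$ exceeds a constant and $Q\ge\min\{m,N\}$.

## 1. INTRODUCTION

Worst-case design, Chebyshev approximation and robust estimation all give rise to the discrete minimax problem
$$x^*\in \operatorname{Argmin}\{F(x)=\max_{1\le i\le m}f_i(x)\mid x\in\mathbb R^n\} \tag{1}$$
with smooth convex $f_i$.

One classical approach replaces $F$ by a smooth approximation (see [Nesterov, 2005]). Another is Nonlinear Rescaling (NR), which transforms the functions and updates Lagrange multipliers [Polyak, 1988]. The experiments with Newton's NR method in [Polyak et al., 2001] showed two effects. The number of Newton steps hardly depended on the size of the problem, and the later digits were much cheaper than the early ones. The second effect is called the "hot start".

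Each of those Newton steps uses the values, gradients and Hessians of all $m$ functions. In this paper we ask how much of such information the problem itself requires. We assume that the $p$-th derivatives are $L$-Lipschitz and that $\|x^*\|\le R$, put $\kappa=LR^{p+1}/\varepsilon$, and count evaluations of individual functions in unrestricted dimension.

For $m=1$ the answer is of order $\kappa^{2/(3p+1)}$ (see [Monteiro and Svaiter, 2013], [Arjevani et al., 2019], [Kovalev and Gasnikov, 2022], [Carmon et al., 2022]).

For general $m$ and $p=1$, the method in [Nesterov, 2018, Section 2.3] makes $O(m\sqrt\kappa)$ evaluations. A lower bound of order $m\kappa^{1/3}+\sqrt{m\kappa}$ is given in [Carmon et al., 2021]. If the functions are also $G$-Lipschitz, then $m\kappa^{1/3}+(GR/\varepsilon)^2$ evaluations suffice up to logarithmic factors [Carmon et al., 2024].

For $p\ge2$, methods that evaluate all functions at every step were developed in [Doikov and Nesterov, 2022]. Randomized second order methods for finite sums are studied in [Zhang et al., 2026] and [Tsedenov and Kovalev, 2026]. We know of no published matching bounds for (1) with $p\ge2$.

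Our first contribution is a randomized method that, for every $p\ge1$ and $\kappa\ge1$, finds an $\varepsilon$-solution with an expected number of evaluations of order
$$m\kappa^{2/(3p+3)}+m(\kappa/m)^{2/(3p+1)}. \tag{2}$$
There are no logarithmic factors, and no bound on derivatives of lower order is needed. The method solves auxiliary problems on models of the $f_i$ exactly, and that work is not counted.

Our second contribution is a matching lower bound for all randomized methods, valid when $\kappa$ exceeds a constant. Thus for $p=2$ and $m\ge\kappa^{2/9}$, the problem requires the equivalent of $\Theta(\kappa^{2/9})$ passes through the functions, however large $m$ is. A method that evaluates all functions at every trial point needs at least of order $\kappa^{2/7}$ passes.

Our third contribution is a worst-case counterpart of the hot start. In the strongly convex case with $p=1$, and in the range stated in the abstract, the optimal average cost of a digit is of order $m(Q/N)^{1/3}+\sqrt{mQ}$. It decreases as the number $N$ of requested digits grows.

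We use several earlier ideas.

- The outer scheme is a contracting proximal method [Doikov and Nesterov, 2020], with a fixed schedule and amortized inner work as in [Kovalev and Gasnikov, 2022].
- Working in small balls follows [Carmon et al., 2021, 2024].
- The inner scheme combines cutting planes [Kelley, 1960] with randomized dual ascent [Shalev-Shwartz and Zhang, 2013], [Mairal, 2015].
- Spending more effort on functions that were misjudged earlier recalls the reweighting in [Clarkson, 1995].

The main new ingredients are a rescaling with one margin per function, a growth property of high order lower models, and a lossless way to replace such models by true tangent planes.

Section 2 states the assumptions. Section 3 introduces the rescaling and the lower models. The method is described in Section 4 and analyzed in Section 5. Section 6 contains the lower bound, and Section 7 derives the complexity results. We end with some open questions.

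## 2. PROBLEM FORMULATION AND BASIC ASSUMPTIONS

Fix an integer $p\ge1$. Norms are Euclidean norms and the corresponding operator norms. We write $f_i=h_i+q$, where $q(x)=\frac\gamma2\|x\|^2$ and $\gamma\ge0$, and assume the following.

**A1** Each $h_i$ is convex and $\|\nabla^ph_i(x)-\nabla^ph_i(y)\|\le L\|x-y\|$ for all $x,y$.

**A2** Problem (1) has a solution $x^*$ with $\|x^*\|\le R$.

**A3** Either $\gamma=0$ or $p=1$.

The numbers $L>0$, $R>0$ and $\gamma$ are known to the method. An *evaluation* returns $f_i(x),\nabla f_i(x),\dots,\nabla^pf_i(x)$ for one chosen pair $(i,x)$.

The complexity $\mathcal N(\varepsilon)$ is the least number of evaluations with which, in every dimension, some randomized method finds a point $x$ with $F(x)-F(x^*)\le\varepsilon$ with probability at least $2/3$ on every problem satisfying A1–A3.

The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line. The unit simplex in $\mathbb R^m$ is $S_m$, and $\mathbf 1=(1,\dots,1)$.

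We will use two standard facts. If $\nabla^pg$ is $\Lambda$-Lipschitz and $\mathcal T_z$ is the Taylor polynomial of $g$ of degree $p$ at $z$, then
$$\|\nabla^jg(y)-\nabla^j\mathcal T_z(y)\|\le\frac{\Lambda\|y-z\|^{p+1-j}}{(p+1-j)!},\qquad 0\le j\le p. \tag{3}$$
If $P$ is $B$-strongly convex and $y$ minimizes $P$ on a closed convex set $X$, then
$$P(v)\ge P(y)+\tfrac B2\|v-y\|^2,\qquad v\in X. \tag{4}$$

## 3. RESCALING AND LOWER MODELS IN DISCRETE MINIMAX

For a vector of *margins* $b\in\mathbb R^m_{++}$ we define
$$\Psi_b(w)=\min\Big\{t+\frac1m\sum_{i=1}^m\frac1{t-w_i}\ \Big|\ t-w_i\ge b_i,\ i=1,\dots,m\Big\}. \tag{5}$$
Up to an additive constant, the $i$-th summand is the hyperbolic NR transformation $\psi(\tau)=\tau/(1-\tau)$ of the shifted value $w_i-t+1$. The margin $b_i$ will determine how accurately the $i$-th function must be known.

**Lemma 1.**

1. *$\Psi_b$ is convex and nondecreasing in each argument, and its subgradients lie in $S_m$. Moreover, $\Psi_b(w+\tau\mathbf 1)=\Psi_b(w)+\tau$, $\Psi_b(w)\ge\max_iw_i$ and $\Psi_{\mathbf 1}(0)=2$.*

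2. *Let $t$ be optimal in (5), $\lambda\in\partial\Psi_b(w)$ and $0\le e_i\le b_i/2$. Put $b_i'=\min\{b_i,t-w_i-e_i\}$. Then*
$$\Psi_{b'}(w+e)\le\Psi_b(w)+2\langle\lambda,e\rangle,\qquad \frac1m\sum_i\Big(\frac1{b'_i}-\frac1{b_i}\Big)\le2\langle\lambda,e\rangle, \tag{6}$$
$$\Psi_{b'}(w')\ge\Psi_b(w'-e)\quad\text{for all }w'. \tag{7}$$

*Proof.* Part 1 follows from the definition.

Put $r_i=t-w_i\ge b_i$. When $w_i$ decreases, $t$ stays feasible, so the subgradient inequality gives $\lambda_i\ge1/(mr_i^2)$. Hence
$$\frac1{b_i'}-\frac1{b_i}\le\frac1{r_i-e_i}-\frac1{r_i}\le\frac{2e_i}{r_i^2}\le2m\lambda_ie_i.$$
Since $t$ is feasible for $(w+e,b')$, we obtain (6).

Finally, $b'\ge b-e$. So any shift feasible for $(w',b')$ is feasible for $(w'-e,b)$, with no larger objective value. This proves (7). ∎

We now construct lower models. Let $g$ be convex on $\mathbb R^n$ with $\Lambda$-Lipschitz $p$-th derivative. Let $X$ be a closed ball of diameter $d$, and let $\ell\ge\Lambda d^{p-1}$ be positive. One evaluation at $z\in X$ determines the affine functions
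$$l_{z,u}(y)=\mathcal T_z(u)+\langle\nabla\mathcal T_z(u),y-u\rangle-3\ell\|u-z\|^2,\qquad\|u-z\|\le d,$$
and their convex upper envelope
$$M_z(y)=\max_{\|u-z\|\le d}l_{z,u}(y).$$
Taking $u=z$ shows that $M_z$ dominates the tangent plane at $z$. For $p=1$ it equals that plane. For $p=2$ and $H=\nabla^2g(z)$, it is given on $X$ by
$$M_z(y)=g(z)+\langle\nabla g(z),y-z\rangle+\tfrac12\big\langle H^2(H+6\ell I)^{-1}(y-z),y-z\big\rangle.$$

Put $\mathcal D(y;u)=g(y)-g(u)-\langle\nabla g(u),y-u\rangle\ge0$. For $p\ge2$ and $y\in X$, the bounds (3) and $\|y-u\|\le2d$ give
$$\mathcal D(y;u)+\ell\|u-z\|^2\le g(y)-l_{z,u}(y)\le\mathcal D(y;u)+5\ell\|u-z\|^2. \tag{8}$$
Taking $u=y$ in the upper bound, we obtain
$$0\le g(y)-M_z(y)\le5\ell\|y-z\|^2,\qquad y\in X. \tag{9}$$
Clearly (9) also holds for $p=1$.

The next lemma says that a large error of the model at one point forces a large error of its supporting plane nearby. For $p\ge2$ this is not evident, because the curvature of $g$ may be arbitrarily larger than $\ell$.

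**Lemma 2.** *There is $C_0\ge1$, depending only on $p$, with the following property. Let $Z\subset X$ be finite and nonempty, and let $\hat g=\max_{z\in Z}M_z$. If an affine function $l$ supports $\hat g$ at $y\in X$, then*
$$g(y)-\hat g(y)\le C_0\big(g(v)-l(v)+\ell\|v-y\|^2\big)\quad\text{for all }v\in X.$$

*Proof.* The function $l$ is a convex combination of functions $l_{z,u}$ that are active at $y$. So we may assume that $l=l_{z,u}$ is one of them. Put
$$\xi=y-v,\qquad\epsilon=g(v)-l(v)+\ell\|\xi\|^2.$$

If $p=1$, then $g-l$ is nonnegative on $\mathbb R^n$ and has an $\ell$-Lipschitz gradient. Hence $\|\nabla(g-l)\|^2\le2\ell(g-l)$, and so $(g-l)(y)\le2\epsilon$.

Let $p\ge2$. If $\epsilon\ge\ell d^2/2$, the claim follows from (9). Otherwise we use (8), which gives
$$\mathcal D(v;u)+\ell\|u-z\|^2+\ell\|\xi\|^2\le\epsilon.$$
For $|\theta|\le1$ we then have $\ell\|u+\theta\xi-z\|^2\le2\epsilon\le\ell d^2$, so $l_{z,u+\theta\xi}$ is one of the functions defining $M_z$. Since $l_{z,u}$ is active at $y$, (8) yields
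$$\mathcal D(y;u)\le\mathcal D(y;u+\theta\xi)+10\epsilon.$$

Consider the nonnegative convex function
$$G(\sigma,\theta)=\mathcal D\big(u+\sigma(v-u)+\theta\xi;\,u\big)$$
on $\Pi=[0,1]\times[-1,1]$. It vanishes at the origin together with its gradient, and $0\le G(\sigma,0)\le\epsilon$. We evaluate its tangent plane at $(0,\theta)$ at the points $(1,1)$ and $(1,0)$. The preceding inequality and convexity give, respectively,
$$G(0,\theta)+G_\sigma(0,\theta)+(1-\theta)G_\theta(0,\theta)\le10\epsilon, \tag{10}$$
$$G(0,\theta)+G_\sigma(0,\theta)-\theta G_\theta(0,\theta)\le\epsilon. \tag{11}$$

All points involved are within distance $3d$ of $u$. By (3), the function $G_{\theta\theta}=\nabla^2g[\xi,\xi]$ differs on $\Pi$ from the polynomial $\nabla^2\mathcal T_u[\xi,\xi]$ by at most $C\ell\|\xi\|^2\le C\epsilon$. The difference is also $C\epsilon$-Lipschitz in $\sigma$. For $p=2$ this follows from the Lipschitz condition, and for $p\ge3$ from (3) with $j=3$. Integrating twice in $\theta$, we obtain
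$$G(\sigma,\theta)=G(\sigma,0)+\theta G_\theta(\sigma,0)+W(\sigma,\theta)+\mathcal E(\sigma,\theta). \tag{12}$$
Here $W$ is a polynomial of degree at most $p$ that is divisible by $\theta^2$, while $\mathcal E$ and its first derivatives are bounded by $C\epsilon$ on $\Pi$.

Let $\mu$ be the largest absolute value of a coefficient of $W$. We substitute (12) into $G\ge0$ and into (11), using both signs of $\theta$. This gives
$$\theta|G_\theta(\sigma,0)|+\theta|G_{\sigma\theta}(0,0)|\le C(\epsilon+\mu\theta^2),\qquad\sigma,\theta\in[0,1]. \tag{13}$$

We claim that $\mu\le C\epsilon$. Otherwise there is a sequence of such configurations, with the same $p$, along which $\epsilon/\mu\to0$ and $W/\mu$ converges to a polynomial $\bar W\ne0$. Since $\theta>0$ is arbitrary in (13), both $\sup_\sigma|G_\theta(\sigma,0)|/\mu$ and $G_{\sigma\theta}(0,0)/\mu$ tend to zero. Hence $G/\mu\to\bar W$ on $\Pi$, so $\bar W$ is convex and nonnegative there. In the limit (10) becomes
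$$\bar W(0,\theta)+\bar W_\sigma(0,\theta)+(1-\theta)\bar W_\theta(0,\theta)\le0. \tag{14}$$

Write $\bar W=\theta^k\chi(\sigma)+O(\theta^{k+1})$, where $k\ge2$ and $\chi$ is a nonzero polynomial. Convexity on the segment from $(0,\theta)$ to $(1,0)$ gives
$$0\le\bar W(\sigma,(1-\sigma)\theta)\le(1-\sigma)\bar W(0,\theta).$$
Dividing by $\theta^k$ and letting $\theta\downarrow0$, we find $0\le(1-\sigma)^{k-1}\chi(\sigma)\le\chi(0)$ for $0\le\sigma<1$. Thus $\chi(0)>0$. The left side of (14) equals $k\chi(0)\theta^{k-1}+O(\theta^k)$, which is positive for small $\theta>0$. This contradiction proves the claim.

Now (12) and (13) with $\theta=1$ give $G(1,1)\le C\epsilon$. By (8),
$$g(y)-\hat g(y)\le G(1,1)+5\ell\|u-z\|^2\le C\epsilon.\qquad∎$$

## 4. RANDOMIZED NONLINEAR RESCALING METHOD

By scaling $x$ we assume $R=1$ in the description and analysis of the method. For an integer $T\ge1$ we set
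$$K=\min\{m,T\},\qquad\delta=1/T,\qquad\vartheta=\tfrac14\min\{1,\sqrt{K\gamma/L}\},$$
$$a_s=\frac{Ks^{2p}e^{\vartheta s}}{(24p+12)^pL\,T^{(p+1)/2}},\qquad A_s=\sum_{j=1}^sa_j,\qquad B_s=1+\gamma A_s.$$

The method makes $T$ steps, starting from $x^0=v^0=0$, $b^0=\mathbf 1$ and $\bar q_0=0$. Step $s$ approximately minimizes $\Psi_b(g(v))+\omega(v)$, where $b=b^{s-1}$ and
$$x_s(v)=\frac{A_{s-1}x^{s-1}+a_sv}{A_s},\qquad g_i(v)=A_sh_i(x_s(v)),$$
$$\omega(v)=\bar q_{s-1}+a_sq(v)+\tfrac{B_{s-1}}2\|v-v^{s-1}\|^2.$$
Within this step we write
$$B=B_s,\qquad\rho=\sqrt{2\delta/B},\qquad d=8\rho,\qquad\ell=KB.$$
The Hessian of $\omega$ is $BI$. The derivative $\nabla^pg_i$ is Lipschitz with constant $\Lambda=La_s(a_s/A_s)^p$.

**Lemma 3.** *At every step $\Lambda d^{p-1}\le\ell$. Also $La_1\le1$ and $A_T\ge cKT^{(3p+1)/2}e^{2\vartheta T/3}/L$.*

*Proof.* The derivative of $t^{2p+1}e^{\vartheta t}/(2p+1+\vartheta t)$ is at most $t^{2p}e^{\vartheta t}$. Comparing $A_s$ with an integral, we get
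$$a_s/A_s\le(2p+1)/s+\vartheta.$$
The bound on $A_T$ follows, since $2p+1+\vartheta T\le(2p+1)e^{\vartheta T/3}$. The bound on $a_1$ follows from $K\le T$.

If $s\vartheta\le1$, then $a_s/A_s\le(2p+2)/s$. Together with $d\le12/\sqrt T$ and $s\le T$, this gives
$$\Lambda d^{p-1}\le\frac e{12}\Big(\frac{2p+2}{2p+1}\Big)^pK\le K.$$
If $s\vartheta>1$, then $p=1$ and $a_s/A_s\le4\vartheta$. Hence $\Lambda\le16\vartheta^2LA_s\le K\gamma A_s$. ∎

**Lagrangians.** Let $\Psi_b^*$ be the Fenchel conjugate of $\Psi_b$. For affine functions $l_i$ and $\lambda\in S_m$ with $\Psi_b^*(\lambda)<\infty$, we consider the Lagrangian
$$\mathcal L(v)=\sum_i\lambda_il_i(v)-\Psi_b^*(\lambda)+\omega(v). \tag{15}$$
It is a quadratic with Hessian $BI$.

Let $\tilde g_i$ be finite convex functions. If $l_i\le\tilde g_i$ for all $i$, then $\mathcal L\le\Psi_b(\tilde g)+\omega$. Now let $y$ minimize $\Psi_b(\tilde g)+\omega$ on a closed convex set. By the subdifferential chain rule, there are $\lambda\in\partial\Psi_b(\tilde g(y))$ and supports $l_i$ of $\tilde g_i$ at $y$ for which $\mathcal L$ has the same minimizer and the same minimum on that set. We call such a Lagrangian *optimal*.

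**The sweep.** Let $X$ be a ball of diameter $d$, and suppose that $l_i\le g_i$ on $X$ in (15). Split each $\lambda_i$ into $\lfloor K\lambda_i\rfloor+1$ equal parts, each at most $1/K$. The sweep processes these parts one after another, including parts of size zero. For a part $\pi$ of $\lambda_i$ it does the following.

1. Find the minimizer $y$ of the current $\mathcal L$ on $X$. Evaluate $g_i$ at $y$ to obtain $\mathcal T_y$.
2. Find a minimizer $u$ of $\mathcal L+\pi(\mathcal T_y-l_i)$ on $X$. Evaluate $g_i$ at $u$ to obtain its tangent plane $t_u$.
3. Replace $\mathcal L$ by $\mathcal L+\pi(t_u-l_i)$.

Here $l_i$ always denotes the original affine function.

**Lemma 4.** *A sweep makes at most $4m$ evaluations and does not decrease $\min_X\mathcal L$. Its output has the form (15) with the same $\lambda$, and each new $l_i$ is an average of tangent planes of $g_i$ at points of $X$.*

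*Proof.* There are at most $m+K\le2m$ parts, so only the monotonicity needs proof. Let $\mathcal L'=\mathcal L+\pi(t_u-l_i)$ and $v\in X$. The optimality of $u$, (3) and $\pi\ell\le B$ give
$$\langle\nabla\mathcal L'(u),v-u\rangle\ge\pi\langle\nabla g_i(u)-\nabla\mathcal T_y(u),v-u\rangle\ge-B\|u-y\|\,\|v-u\|.$$
Since $t_u(u)=g_i(u)\ge l_i(u)$, we also have $\mathcal L'(u)\ge\mathcal L(u)\ge\mathcal L(y)+\frac B2\|u-y\|^2$. Expanding $\mathcal L'$ at $u$, we obtain
$$\mathcal L'(v)\ge\mathcal L(y)+\tfrac B2\big(\|u-y\|-\|v-u\|\big)^2.\qquad∎$$

**The method.** All tangent planes of the $h_i$ found so far are kept, including those from earlier steps. They give tangent planes of the current $g_i$, whose maximum we denote by $\check g_i$. The *global model* is $\check P=\Psi_b(\check g)+\omega$.

*Initialization.* Evaluate all functions at $0$. Let $\bar h_i(v)$ be the Taylor polynomial of $h_i$ at $0$ plus $L\|v\|^{p+1}$. Evaluate all functions at a minimizer $y^0$ of
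$$a_1\max_i\bar h_i(v)+a_1q(v)+\tfrac12\|v\|^2. \tag{16}$$

*Step $s$.* Repeat the following round until one is successful.

**R1.** Find the minimum $V$ of $\check P$ on $\mathbb R^n$, its minimizer $z$ and an optimal Lagrangian $\mathcal L_0$. Put $X=\{v:\|v-z\|\le4\rho\}$. Sweep $\mathcal L_0$ to obtain $\mathcal L_1$. If now $\min\check P\ge V+\delta$, end the round as *null*.

**R2.** Let $Z_i$ be the set of points at which this sweep evaluated $g_i$. Using the models $M_{z'}$ of $g_i$, define $\hat g_i=\max_{z'\in Z_i}M_{z'}$ and the *local model* $\hat P=\Psi_b(\hat g)+\omega$. Run the following loop.

- (a) Find the minimum $\hat V$ of $\hat P$ on $X$, its minimizer $y$ and an optimal Lagrangian $\hat{\mathcal L}$ with multipliers $\lambda$. If $\hat V\ge V+\delta$, declare the round *null* and go to R3.
- (b) If $10\ell\operatorname{dist}(y,Z_i)^2>b_i$ for some $i$, evaluate this $g_i$ at $y$, add $y$ to $Z_i$ and return to (a).
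- (c) With probability $1/m$, evaluate all functions at $y$ to find $e=g(y)-\hat g(y)$. If this is done and $\langle\lambda,e\rangle\le\delta$, declare the round *successful* and go to R3.
- (d) Draw $i$ with probability $(1+K\lambda_i)/(m+K)$. Evaluate $g_i$ at $y$, add $y$ to $Z_i$ and return to (a).

**R3.** Sweep $\hat{\mathcal L}$ to obtain $\mathcal L_2$.

After the successful round, let $t$ be the optimal shift in (5) for $w=\hat g(y)$, and set
$$x^s=x_s(y),\quad v^s=\operatorname*{argmin}_X\mathcal L_2,\quad b_i^s=\min\{b_i,t-g_i(y)\},\quad\bar q_s=\bar q_{s-1}+a_sq(y).$$

*Output* $x^T$.

## 5. CONVERGENCE OF THE METHOD

We first establish what a round achieves and what it costs.

**Lemma 5.** *A null round increases $\min\check P$ by at least $\delta$. After a successful round, the number $U=\Psi_{b^s}(g(y))+\omega(y)$ satisfies $U\ge V$, and*
$$\mathcal L_2(v)\ge U-2\delta+\tfrac B2\|v-v^s\|^2\ \text{ for all }v\in\mathbb R^n,\qquad\|v^s-y\|\le\rho, \tag{17}$$
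$$\Psi_{b^s}(w)\ge\langle\lambda,w\rangle-\Psi_b^*(\lambda)-\delta\ \text{ for all }w\in\mathbb R^m. \tag{18}$$
*Moreover, $\sum_i1/b_i^s\le3m$ for all $s\le T$.*

*Proof.* The first claim is clear if the round ends in R1. If it is declared null in (a), then Lemma 4 shows that the new global model satisfies $\check P\ge\mathcal L_2\ge V+\delta$ on $X$. Outside $X$ we have $\check P\ge\mathcal L_0\ge V+16\delta$.

Consider a successful round. The condition in (b) failed for every $i$, so (9) gives $0\le e_i\le b_i/2$. Since $\langle\lambda,e\rangle\le\delta$, Lemma 1 yields (18) and
$$\hat V\le U\le\hat V+2\delta.$$
It also shows that $\frac1m\sum_i1/b_i$ grows by at most $2\delta$ per step. This quantity starts at $1$, so it never exceeds $3$.

By Lemma 4 we have $\hat P\ge\mathcal L_1\ge V$ on $X$. Hence $U\ge\hat V\ge V$.

We now locate $v^s$ by means of (4). Let $z_1$ minimize $\mathcal L_1$ on $X$.

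- The round did not end in R1, so both $\mathcal L_0$ and $\mathcal L_1$ are below $V+\delta$ at some point. That point is at distance less than $\rho$ from $z$, hence lies in $X$, hence is at distance less than $\rho$ from $z_1$. Thus $\|z_1-z\|<2\rho$.
- Since $\mathcal L_1(y)\le\hat V<V+\delta$, we have $\|y-z_1\|<\rho$.
- Since $\min_X\mathcal L_2\ge\hat V$ and $\mathcal L_2(y)\le\hat V+\langle\lambda,e\rangle\le\hat V+\delta$, we have $\|v^s-y\|\le\rho$.

So $v^s$ is interior to $X$ and minimizes $\mathcal L_2$ on $\mathbb R^n$. As $\mathcal L_2(v^s)\ge\hat V\ge U-2\delta$, we obtain (17). ∎

**Lemma 6.** *Conditionally on the past, the expected number of evaluations in a round is at most $Cm$.*

*Proof.* The sweeps cost at most $8m$. During the loop $\hat P$ only increases, and $V\le\hat V<V+\delta$ whenever (b) is reached.

Suppose that (b) evaluates the same function $g_i$ at $y$ and later at $y'$. By (4), $\hat V$ has grown in between by at least $\frac B2\|y-y'\|^2>b_i/(20K)$. Since $K\delta\le1$, the total cost of (b) is at most
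$$\sum_i(1+20K\delta/b_i)\le61m.$$

Consider a visit to (c), and put $e=g(y)-\hat g(y)$, whether or not this vector is computed. The visit, together with (d), costs at most $2$ evaluations on average. If $\langle\lambda,e\rangle\le\delta$, it ends the loop with probability $1/m$. So the expected number of such visits is at most $m$.

If $\langle\lambda,e\rangle>\delta$, then (d) is executed. Suppose that it draws $i$, and let $l_i$ be the support used in $\hat{\mathcal L}$. Put $\alpha=1/(12(1+K\lambda_i))$. By (9) and Lemma 2, the new $\hat g_i(v)$ is at least
$$l_i(v)+\alpha\big(M_y(v)-l_i(v)\big)\ge l_i(v)+\alpha\big(e_i/C_0-6\ell\|v-y\|^2\big),\qquad v\in X.$$
We have $\hat{\mathcal L}(v)\ge\hat V+\frac B2\|v-y\|^2$ on $X$, and $6\ell\alpha\lambda_i\le B/2$. Therefore $\hat V$ grows by at least
$$\Gamma_i=\frac{\lambda_ie_i}{12C_0(1+K\lambda_i)}.$$
The conditional expectation of $\Gamma_i$ is
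$$\frac{\langle\lambda,e\rangle}{12C_0(m+K)}\ge\frac{\delta}{24C_0m}.$$

By (9), $e_i\le5\ell d^2=640K\delta$, so $\Gamma_i\le54\delta$. The values $\Gamma_i$ accumulated before any given draw total less than $\delta$. Hence their sum over the whole loop is at most $55\delta$. It follows that the expected number of visits with $\langle\lambda,e\rangle>\delta$ is at most $1320C_0m$. ∎

**Theorem 1.** *Let A1–A3 hold, let $T\ge1$ be an integer and $K=\min\{m,T\}$. The method stops with probability one and makes at most $CmT$ evaluations on average. Its output always satisfies*
$$F(x^T)-F(x^*)\le\frac{C\,LR^{p+1}}{K\,T^{(3p+1)/2}}\exp\Big(-\frac T6\min\{1,\sqrt{K\gamma/L}\}\Big).$$

*Proof.* Adding the same constant to all $h_i$ does not change the points produced, so we may assume $F(x^*)=0$. Each step has finitely many rounds by Lemma 5, because $\check P\le\Psi_b(g)+\omega$.

*Accuracy.* Let $y^s$ be the final point $y$ of step $s$, and put
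$$E_s=\Psi_{b^s}(A_sh(x^s))+\bar q_s,\qquad\Delta_s=\tfrac{B_{s-1}}2\|y^s-v^{s-1}\|^2.$$
Then $E_0=2$, and $U=E_s+\Delta_s$ in Lemma 5. Since $A_sx^s=\sum_{j\le s}a_jy^j$, we have $\bar q_s\ge A_sq(x^s)$. Hence
$$E_s\ge A_sF(x^s)\ge0.$$

By convexity, $g(x^*)\le A_{s-1}h(x^{s-1})+a_sh(x^*)$. So Lemma 1 and $F(x^*)=0$ give
$$\mathcal L_2(x^*)\le\Psi_b(g(x^*))+\omega(x^*)\le E_{s-1}+\tfrac{B_{s-1}}2\|x^*-v^{s-1}\|^2.$$
We combine this with (17) at $v=x^*$ and sum over the steps:
$$E_s+\sum_{j\le s}\Delta_j\le2+\tfrac12+2T\delta<5. \tag{19}$$
Thus $F(x^T)\le5/A_T$, and Lemma 3 gives the stated accuracy.

*The number of rounds.* Let step $s$ have $n_s$ rounds, and let $V_s$ be the value of $\min\check P$ at its start. By Lemma 5,
$$(n_s-1)\delta\le E_s+\Delta_s-V_s. \tag{20}$$
By Lemma 6 it suffices to show that the right sides of (20) add up to at most $C$.

Consider first $s=1$. We have $h_i\le\bar h_i\le h_i+2L\|\cdot\|^{p+1}$ and $La_1\le1$. So the function (16) is at least $\frac12\|v\|^2$ everywhere and at most $5/2$ at $x^*$, which gives $\|y^0\|<3$.

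Let $\lambda\in S_m$ be multipliers for (16) at $y^0$, and let $l$ be the corresponding average of the tangent planes of the $h_i$ at $y^0$. By (3), at $y^0$ the quadratic $a_1l+\omega$ has value at least $-C$ and gradient of norm at most $C$. It is $1$-strongly convex and lies below $\check P$. Hence $V_1\ge-C$.

For the later steps we use the multipliers of the preceding step. Write the final Lagrangian of step $s$ as
$$\mathcal L_2(v)=A_sl(x_s(v))-\psi^*+\omega(v),$$
where $\psi^*=\Psi^*_{b^{s-1}}(\lambda)$ and $l\le\sum_i\lambda_ih_i$ is a combination of stored tangent planes. Put $\varphi=l+q$.

Fenchel's inequality gives $A_{s-1}l(x^{s-1})-\psi^*+\bar q_{s-1}\le E_{s-1}$. Together with (17), this shows that for all $v$
$$a_s\varphi(v)\ge E_s-E_{s-1}-2\delta+\tfrac{B_s}2\|v-v^s\|^2-\tfrac{B_{s-1}}2\|v-v^{s-1}\|^2. \tag{21}$$
At $v=y^s$, (17) gives $A_sl(x^s)-\psi^*+\bar q_s\ge E_s-2\delta$. So by (18), the global model at the start of step $s+1$ is at least
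$$E_s-3\delta+a_{s+1}\varphi(v)+\tfrac{B_s}2\|v-v^s\|^2. \tag{22}$$

The ratios $\nu_s=a_{s+1}/a_s=(1+1/s)^{2p}e^\vartheta$ decrease with $s$ and are at most $C$. We substitute (21) into (22) and use $B_{s-1}\le B_s$ together with
$$\nu_s\|v-v^{s-1}\|^2\le(1+\nu_s)\|v-v^s\|^2+\nu_s(1+\nu_s)\|v^s-v^{s-1}\|^2,$$
$$\tfrac{B_{s-1}}2\|v^s-v^{s-1}\|^2\le2\Delta_s+2\delta.$$
The last inequality follows from $\|v^s-y^s\|\le\rho$. The result is
$$V_{s+1}\ge E_s+\nu_s(E_s-E_{s-1})-C(\Delta_s+\delta).$$
Therefore (20) yields
$$(n_{s+1}-1)\delta\le(E_{s+1}-E_s)-\nu_s(E_s-E_{s-1})+\Delta_{s+1}+C(\Delta_s+\delta).$$

Since $\nu_s$ decreases and $E_s\ge0$, summation by parts gives $-\sum_s\nu_s(E_s-E_{s-1})\le\nu_1E_0$. By (19) and $T\delta=1$, the remaining terms add up to at most $C$. Hence $\sum_sn_s\le CT$ on every run. ∎

## 6. LOWER BOUND

We use Nesterov's chain function with the random directions and flat zones of [Woodworth and Srebro, 2016]. As in [Carmon et al., 2021], its links are distributed at random among the functions. Steep linear terms in auxiliary variables turn the maximum into a sum, which lets one construction cover all regimes.

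**Theorem 2.** *Let $L,R,\gamma,p$ be as in Section 2, let $m,T\ge1$ be integers and $K=\min\{m,T\}$. In every sufficiently large dimension the following holds. For each randomized method making at most $mT$ evaluations, there is a problem satisfying A1–A3 on which its error is, with probability at least $1/2$, at least*
$$\frac{c\,LR^{p+1}}{K\,T^{(3p+1)/2}}\exp\big(-CT\sqrt{K\gamma/L}\big). \tag{23}$$

*Proof. The functions.* Put
$$k=\max\{1,\lfloor(m-1)/2\rfloor\}\ge m/4,\qquad J=44T,\qquad K'=\min\{k,J\},\qquad\beta=c_1L/K',$$
where $c_1>0$ is small and depends only on $p$.

Define $\tau\ge0$ by $4\sinh^2(\tau/2)=\gamma/\beta$. For $1\le j\le J+1$ let
$$\bar x_j=\varsigma\,\frac{\sinh((J+1-j)\tau)}{\sinh\tau},$$
which means $\varsigma(J+1-j)$ when $\gamma=0$. Choose $\varsigma>0$ so that $\sum_j\bar x_j^2=R^2/4$. Then
$$d_j:=\bar x_j-\bar x_{j+1}\ge\varsigma\ge\tfrac12RJ^{-3/2}e^{-\tau J},\qquad\tau\le\sqrt{\gamma/\beta}. \tag{24}$$

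Let $\xi_1,\dots,\xi_J$ be a uniformly random orthonormal system in $\mathbb R^{n'}$. Put $\xi_{J+1}=0$, $w_j=\xi_j-\xi_{j+1}$ and $\bar x=\sum_j\bar x_j\xi_j$. In both cases of A3, the choice of $\bar x_j$ gives
$$\beta\sum_jd_j^pw_j+\gamma\bar x=\beta'\xi_1,\qquad\text{where }\beta'=\beta d_1^p+\gamma\bar x_1. \tag{25}$$

Choose *owners* $o_1,\dots,o_J$ independently and uniformly in $\{1,\dots,k\}$. For positive parameters $\nu,\eta,G$ and $(x,y)\in\mathbb R^{n'}\times\mathbb R^k$, put
$$\zeta_j(x)=\langle w_j,x\rangle-\eta\|x\|,\qquad\phi_i(x)=\frac\beta{p+1}\sum_{j:\,o_j=i}(\zeta_j(x))_+^{p+1},$$
$$f_0(x,y)=G\sum_iy_i-\beta'\langle\xi_1,x\rangle+\nu\|(x,y)\|^{p+1}+\tfrac\gamma2\|(x,y)\|^2.$$
We call the term containing $\zeta_j$ the $j$-th link. For $m\ge3$ the problem consists of the functions
$$f_0+2K'(\phi_i(x)-Gy_i),\qquad f_0-2kGy_i\qquad(i=1,\dots,k),$$
and $m-2k\ge1$ copies of $f_0$. For $m\le2$ we omit $y$ and take every function equal to $f_0+\phi_1$. We choose $\nu$ small first, and then $\eta$ small and $G$ large.

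*Assumption A1.* The function $(\zeta_j)_+^{p+1}$ is positively homogeneous of degree $p+1$ and of class $C^p$. Away from the origin its $p$-th derivative is locally Lipschitz. Where $\zeta_j>0$, the binomial formula shows that it differs from $\langle w_j,x\rangle^{p+1}$ by a function whose $r$-th derivative has norm at most $C\eta\|x\|^{p+1-r}$, for $r\le p+1$. Also
$$\sum_j|\langle w_j,u\rangle|^{p+1}\le2^{p+1}\|u\|^{p+1}\quad\text{for all }u.$$
Hence, almost everywhere,
$$\|\nabla^{p+1}\phi_i\|\le C\beta(1+\eta J),\qquad\nabla^2\phi_i\succeq-C\beta\eta J\|x\|^{p-1}I.$$
The Hessian of $\nu\|(x,y)\|^{p+1}$ is at least $\nu\|x\|^{p-1}I$, and its $p$-th derivative is $C\nu$-Lipschitz. So A1 holds when $c_1$ and $\nu$ are small and $\eta$ is small enough relative to $\nu$.

*Values of $F$.* There are at most $K'$ distinct owners. Give weight $1/(2K')$ to the function containing $\phi_i$ for each owner $i$. Give weight $1/(2k)$ to $f_0-2kGy_i$ for every other $i$, and the remaining weight to $f_0$. This shows that
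$$F\ge f_0+\sum_i(\phi_i-Gy_i),$$
with equality when $y_i=\phi_i(x)/G$ for all $i$. For $m\le2$ we simply have $F=f_0+\phi_1$.

We bound each link below by its tangent as a function of $\zeta_j$ at $\zeta_j=d_j$. If $\zeta_j(x)\le0$, the link exceeds this tangent by at least $\beta d_j^{p+1}/2$. Put
$$\bar F=\frac\beta{p+1}\sum_jd_j^{p+1}-\beta'\bar x_1+\frac\gamma2\|\bar x\|^2.$$
Using (25), we obtain
$$F(x,y)\ge\bar F+\tfrac12\beta\varsigma^{p+1}\,\#\{j:\zeta_j(x)\le0\}+\nu\|(x,y)\|^{p+1}-\eta\beta\|x\|\sum_jd_j^p.$$
Taking $x=\bar x$ and $y_i=\phi_i(\bar x)/G$ gives $\min F\le\bar F+\nu(R/2)^{p+1}+o(1)$ as $G\to\infty$.

With our order of choosing the parameters, these bounds show that $F$ attains its minimum within distance $R$ of the origin. So A2 holds. They also show that
$$F(x,y)-\min F\ge\beta J\varsigma^{p+1}/8$$
whenever $\zeta_j(x)\le0$ for at least $J/2$ indices. By (24) and $K'\le44K$, this quantity is at least (23).

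*What the method can learn.* Fix the random bits of the method and run it against the following simulated oracle. In state $j$, initially $j=1$, the vectors $\xi_1,\dots,\xi_j$ and the owners $o_1,\dots,o_{j-1}$ are public. If $j\le J$ and the method asks for a function containing $\phi_{o_j}$, the state increases by one. The oracle then answers using only the links whose indices are below its state.

Fix the vectors $\xi_j$ and prescribe the times of the first $r$ increases. This determines, one after another, the values that $o_1,\dots,o_r$ must take. Hence the probability of at least $r=22T$ increases is at most
$$\binom{mT}rk^{-r}\le(4eT/r)^r<1/4.$$

Conditionally on the history, each nonpublic $\xi_l$ is uniform on the unit sphere of a subspace of dimension at least $n'-J$. So for the next point $x$ chosen by the method,
$$\Pr\big\{|\langle\xi_l,x\rangle|>\eta\|x\|/3\big\}\le\frac9{\eta^2(n'-J)}.$$
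For large $n'$, with probability at least $3/4$ none of these events occurs at any query or at the output.

In that case, at a point chosen in state $j$, every link with index $l>j$ satisfies $\zeta_l(x)\le0$ and vanishes with all its derivatives up to order $p$. Link $j$ is included in the answer whenever the queried function contains it. So the simulated answers are the true ones.

Thus, with probability at least $1/2$, the output on the true problem satisfies $\zeta_l(x)\le0$ for all $l>J/2$. By averaging, the same holds for one fixed problem, with probability taken over the random bits alone. ∎

## 7. COMPLEXITY OF DISCRETE MINIMAX

We write $\asymp$ for equality up to factors depending only on $p$.

**Theorem 3.** *Let A1–A3 hold and $m\ge1$.*

1. *If $\gamma=0$ and $\kappa=LR^{p+1}/\varepsilon\ge C$, then*
$$\mathcal N(\varepsilon)\asymp m\kappa^{2/(3p+3)}+m(\kappa/m)^{2/(3p+1)}.$$

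2. *Let $p=1$, $\gamma>0$, $Q=L/\gamma$ and $\varepsilon=\gamma R^2e^{-N}$. If $N\ge C$ and $Q\ge\min\{m,N\}$, then*
$$\mathcal N(\varepsilon)\asymp mQ^{1/3}N^{2/3}+\sqrt{mQ}\,N.$$

*Proof.* Interrupt the method of Theorem 1 when it exceeds three times the bound on its expected cost. By Markov's inequality it still succeeds with probability at least $2/3$.

For part 1, the increasing function $\min\{m,T\}\,T^{(3p+1)/2}$ takes the value $\kappa'$ at
$$T=\max\big\{\kappa'^{\,2/(3p+3)},(\kappa'/m)^{2/(3p+1)}\big\}.$$
Apply Theorem 1 with $\kappa'=C\kappa$ and $T$ rounded up. Apply Theorem 2 with $\kappa'=c\kappa\ge1$ and $T$ rounded down.

For part 2, put $Y=T\sqrt{K/Q}$. The error bounds of Theorems 1 and 2 become
$$C\gamma R^2Y^{-2}e^{-\min\{T,Y\}/6}\qquad\text{and}\qquad c\gamma R^2Y^{-2}e^{-CY}.$$
The first is at most $\varepsilon$ if $\min\{T,Y\}\ge CN$. The second exceeds $\varepsilon$ if $Y\le cN$. Now $Y\asymp N$ exactly when $T\asymp Q^{1/3}N^{2/3}+N\sqrt{Q/m}$. This expression is at least $N$ because $Q\ge\min\{m,N\}$, so the requirement $T\ge CN$ costs only a constant factor. ∎

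We mention two consequences for $\gamma=0$.

**Constrained optimization.** Consider minimizing $f_0$ subject to $f_i\le0$, $i=1,\dots,m$, where all functions satisfy A1. Suppose there is a Karush–Kuhn–Tucker pair with $\|x^*\|\le R$ and $\sum_i\lambda_i^*\le D$, where $R$ and $D$ are known.

Let $F$ be the maximum of $f_0$ and the functions $f_0+(D+1)f_i$. Then $F(x^*)=f_0(x^*)$, and $F(x)-F(x^*)$ dominates both $f_0(x)-f_0(x^*)$ and $\max_{i\ge1}(f_i(x))_+$. So the bound (2), with $(D+2)L$ in place of $L$, suffices to find an $\varepsilon$-optimal and $\varepsilon$-feasible point.

**Maximum versus average.** Suppose that the average of the $f_i$ has a minimizer of norm at most $R$. The average is the minimum over $y$ of
$$\max_i\Big\{f_i(x)+G\Big(y_i-\frac1m\sum_jy_j\Big)\Big\},$$
attained at $y_i=-f_i(x)/G$. One pass at the origin and (3) give a value of $G$ for which this minimax problem has a solution of norm at most $2R$. So Theorem 1 applies to averages.

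The proof of Theorem 2 also applies to averages, with $K$ replaced by $m$. It suffices to take $k=K'=m$, omit $y$ and use the functions $f_0+m\phi_i$.

Consequently, for $\kappa\ge\max\{C,m^{3(p+1)/2}\}$, the maximum and the average have the same order of complexity, namely $m(\kappa/m)^{2/(3p+1)}$.

## 8. CONCLUDING REMARKS

Theorem 3 gives the order of the randomized evaluation complexity of smooth convex discrete minimax for derivatives of every order. The number of passes needed does not grow with the number of functions or variables. In the strongly convex range of part 2, the average cost of a digit falls as more digits are requested.

These are worst-case analogues of the two effects observed in [Polyak et al., 2001]. They are attained by a different method and are not statements about Newton's NR method itself.

Several questions remain open.

First, we have not bounded the arithmetic cost. For $p=1$ and $p=2$ the lower models are maxima of affine and convex quadratic functions, respectively. For $p\ge3$ they are convex, but their definition contains a maximization that need not be concave. An efficient way to update the model minimizer after one evaluation would make the method practical.

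Second, the constant in Lemma 2 comes from a compactness argument. The method does not use its value, but an explicit estimate is desirable. So is a version that needs no prior knowledge of $L$, $R$ and $T$.

Finally, we have not determined the exact order in the strongly convex case when $Q<\min\{m,N\}$ or $p\ge2$, nor in a fixed dimension.

## References

Arjevani, Y., Shamir, O., and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization, *Mathematical Programming* 178:327-360.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Thinking inside the ball: near-optimal minimization of the maximal loss, *Conference on Learning Theory*; arXiv:2105.01778.

Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. (2022). Optimal and adaptive Monteiro-Svaiter acceleration, *Advances in Neural Information Processing Systems* 35.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2024). A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, *Symposium on Discrete Algorithms*; arXiv:2311.10886.

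Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* 42:488-499.

Doikov, N., and Nesterov, Yu. (2020). Contracting proximal methods for smooth convex optimization, *SIAM Journal on Optimization* 30:3146-3169.

Doikov, N., and Nesterov, Yu. (2022). High-order optimization methods for fully composite problems, *SIAM Journal on Optimization* 32:2402-2427.

Kelley, J. (1960). The cutting-plane method for solving convex programs, *Journal of the SIAM* 8:703-712.

Kovalev, D., and Gasnikov, A. (2022). The first optimal acceleration of high-order methods in smooth convex optimization, *Advances in Neural Information Processing Systems* 35.

Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning, *SIAM Journal on Optimization* 25:829-855.

Monteiro, R., and Svaiter, B. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM Journal on Optimization* 23:1092-1125.

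Nesterov, Yu. (2005). Smooth minimization of non-smooth functions, *Mathematical Programming* 103:127-152.

Nesterov, Yu. (2018). *Lectures on Convex Optimization*, Springer, Cham.

Polyak, R. (1988). Smooth optimization methods for minimax problems, *SIAM Journal on Control and Optimization* 26(6).

Polyak, R., Griva, I., and Sobieszczanski-Sobieski, J. (2001). Nonlinear rescaling in discrete minimax, in *Nonsmooth/Nonconvex Mechanics: Modeling, Analysis and Numerical Methods*, Kluwer, Dordrecht.

Shalev-Shwartz, S., and Zhang, T. (2013). Stochastic dual coordinate ascent methods for regularized loss minimization, *Journal of Machine Learning Research* 14:567-599.

Tsedenov, A., and Kovalev, D. (2026). An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity, arXiv:2610.10495.

Woodworth, B., and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems* 29; arXiv:1605.08003.

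Zhang, X., Chen, L., Li, Z., and Zhang, J. (2026). Near-optimal second-order convex finite-sum optimization under individual smoothness, arXiv:2610.42040.
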